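# An Elementary Proof of the Generalization Bound for Implicit Kernel Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit Kernel Meta-Learning (IKML) uses a collection of regression tasks to learn the frequency distribution of a random feature kernel. Falk, Ciliberto and Pontil bounded its excess transfer risk in terms of the number of tasks $T$, the sample size $n$ and the number of random features $M$. We give a short proof of their theorem whose only imported probabilistic result is the bounded differences inequality. The idea is to compare the sampled and the exact kernel through their training errors, where a resolvent identity and a variance computation replace matrix concentration. The proof also gives a stronger bound: the complexity term shrinks by a factor $M$, and the cost of random features falls from order $1/\sqrt M$ to order $1/M$.

## 1 INTRODUCTION

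In meta-learning, past tasks are used to choose an algorithm for future ones [Baxter, 2000]. In IKML [Falk et al., 2022], the algorithm is kernel ridge regression (KRR) and the object being chosen is its kernel, which is accessed through random features [Rahimi and Recht, 2007]. A guarantee for this method has to account for finitely many points per task, finitely many tasks and finitely many features.

Theorem 1 of Falk et al. [2022] is such a guarantee. Its proof splits the excess risk into six terms. The last one compares the *test* errors of KRR under the sampled and the exact kernel, and is handled with a matrix concentration theorem [Tropp, 2019] and further auxiliary results.

This comparison can be avoided. The proof has to pass between test and training errors anyway, and that passage is equally valid for exact and sampled kernels. We may therefore change kernels at the level of the *training* error, which has the closed form $\|(I+A)^{-1}u\|^2$ with $A$ a rescaled Gram matrix.

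**Contributions** We prove the theorem, under its original hypotheses and with explicit constants, from three short lemmas that are all proved here. We use no matrix concentration and never compare the predictions of two kernels at a test point. One variance computation handles both the sampling of points and the sampling of features. One replacement step, which does the work of both symmetrization and contraction, handles the sampling of tasks.

**Related Work** Analyzing transfer risk through the expected training error, and using the Lipschitz dependence of that error on the Gram matrix, goes back to Maurer [2009]. Denevi et al. [2018, Prop. 1] record its first and second order smoothness for linear features, with constants matching ours. Kim [2026, Prop. 3.2] expands the random feature training error by resolvents for a fixed design, and uses that the linear term has mean zero. Our Lemma 2 is a short form of these calculations.

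Lemma 1 uses the covariance operator description of KRR [see e.g. Caponnetto and De Vito, 2007]. Lemma 3 is known: it follows from symmetrization and the vector contraction inequality of Maurer [2016]. Our direct proof adapts his argument, which extends that of Meir and Zhang [2003].

What we add is the arrangement of these ideas that removes the test error comparison, and the resulting bound. We know of no proof of the theorem other than the original one. Our description of that proof is based on its outline in the main text of Falk et al. [2022].

**Organization** Sec. 2 and Sec. 3 fix the setting. Sec. 4 states and proves the bound, and Sec. 5 concludes. Appendix A proves the three lemmas. Appendix B contains examples on the scope of the statement and is not needed for the proof.

## 2 META-LEARNING PROBLEM

**Supervised Learning** A task is a distribution $\mu$ on $\mathcal X\times\mathcal Y\subseteq\mathbb R^d\times[0,1]$. For a predictor $f$ and a dataset $D=(x_i,y_i)_{i=1}^n$, let

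$$\mathcal R_\mu(f)=\mathbb E_{(x,y)\sim\mu}(f(x)-y)^2,\qquad \hat{\mathcal R}(f,D)=\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2 .$$

**Kernel Ridge Regression** Fix $\lambda>0$. For a kernel $K$ with reproducing kernel Hilbert space $\mathcal H_K$, KRR returns

$$f_{K,D}=\operatorname*{argmin}_{f\in\mathcal H_K}\ \hat{\mathcal R}(f,D)+\lambda\|f\|_K^2 .$$

If $G=(K(x_i,x_k))_{i,k=1}^n$, the vector of fitted values is $G(G+\lambda nI)^{-1}y$. Hence the training error is

$$\hat{\mathcal R}(f_{K,D},D)=F(A):=\|(I+A)^{-1}u\|^2,\qquad A=\frac{G}{\lambda n},\quad u=\frac{y}{\sqrt n}. \tag{1}$$

It lies in $[0,1]$, because $A$ is positive semidefinite and $\|u\|\le1$.

**Meta-Learning** Tasks are drawn from a meta-distribution $\rho$. The transfer risk and the expected training error of $K$ are

$$\mathcal E(K)=\mathbb E_{\mu\sim\rho}\mathbb E_{D\sim\mu^n}\mathcal R_\mu(f_{K,D}),\qquad \hat{\mathcal E}(K)=\mathbb E_{\mu\sim\rho}\mathbb E_{D\sim\mu^n}\hat{\mathcal R}(f_{K,D},D).$$

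We observe independent datasets $D_t=(x_i^t,y_i^t)_{i=1}^n$, $t=1,\dots,T$, where $\mu_t\sim\rho$ and $D_t\sim\mu_t^n$.

## 3 IMPLICIT KERNEL META-LEARNING

**Pushforward Kernels** Let $\mathcal N$ be a distribution on $\mathbb R^l$ and let $\psi_\theta:\mathbb R^l\to\mathbb R^d$, $\theta\in\Theta$, be measurable maps. Draw $S=(s_j)_{j=1}^M\sim\mathcal N^M$ independently of the data. The exact and the sampled Bochner kernels are

$$K_\theta(x,x')=\mathbb E_{s\sim\mathcal N}\cos\langle\psi_\theta(s),x-x'\rangle,\qquad K_{\theta S}(x,x')=\frac1M\sum_{j=1}^M\cos\langle\psi_\theta(s_j),x-x'\rangle .$$

Both are continuous and equal to $1$ on the diagonal. We abbreviate $\mathcal E(\theta)=\mathcal E(K_\theta)$ and $\mathcal E(\theta,S)=\mathcal E(K_{\theta S})$, and likewise for $\hat{\mathcal E}$.

**The Estimator** Let $\tilde L(\theta,S,D)$ be the training error (1) for the kernel $K_{\theta S}$. The multitask empirical risk minimizer (MERM) $\hat\theta=\hat\theta(S)$ minimizes

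$$\hat{\mathcal E}_T(\theta,S)=\frac1T\sum_{t=1}^T\tilde L(\theta,S,D_t).$$

It is compared with a minimizer $\theta^*$ of $\mathcal E(\theta)$, and its own transfer risk is

$$\mathcal E_M(\hat\theta)=\mathbb E_S\,\mathcal E(\hat\theta(S),S). \tag{2}$$

This is the quantity treated by Falk et al. [2022], whose proof takes an expectation over $S$ and, inside it, uses the minimality of $\hat\theta$ for that same $S$. The convention matters. Appendix B shows that their bound would be false if the MERM were evaluated on fresh features, or if the average over $S$ were dropped. As in the original statement, minimizers are assumed to exist and the quantities inside expectations to be measurable.

## 4 GENERALIZATION BOUND

The complexity of the kernel family is measured by

$$R_{n,M,T}=\mathbb E_{(D_t)_{t=1}^T}\mathbb E_S\mathbb E_\epsilon\sup_{\theta\in\Theta}\sum_{i,j,t}\epsilon_{i,j,t}\langle\psi_\theta(s_j),x_i^t\rangle\in[0,\infty],$$

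where the $\epsilon_{i,j,t}$ are independent uniform signs. Theorem 1 of Falk et al. [2022] asserts that, with probability at least $1-\delta$, the excess risk $\mathcal E_M(\hat\theta)-\mathcal E(\theta^*)$ is at most

$$O\Bigg(\frac{\sqrt M R_{n,M,T}}{T\lambda\sqrt n}+\sqrt{\frac{\log\frac1\delta}{T}}\Bigg)+O\Big(\frac1{\lambda\sqrt n}\Big)+O\Bigg(\frac1{\sqrt M\lambda^3}\Big(1+\sqrt{\frac{G_n^*\log n}{\lambda^2n}}\Big)\Bigg), \tag{3}$$

where $G_n^*\in[1,n]$ is the expected norm of the Gram matrix of $K_{\theta^*}$. We prove the following sharper form.

**Theorem 1.** *For all $n,M,T\in\mathbb N$, $\lambda>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\mathcal E_M(\hat\theta)-\mathcal E(\theta^*)\le\frac{10\,R_{n,M,T}}{T\lambda\sqrt{nM}}+\sqrt{\frac{2\log\frac1\delta}{T}}+\frac6{\lambda\sqrt n}+\min\Big\{1,\frac3{\lambda^2M}\Big\}. \tag{4}$$

Besides the lemmas of Appendix A, we use the bounded differences inequality [McDiarmid, 1989]. It states that if a function $\Phi$ of $m$ independent variables changes by at most $c$ when one variable is changed, then $\Phi\le\mathbb E\Phi+c\sqrt{m\log(1/\delta)/2}$ with probability at least $1-\delta$.

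*Proof.* The excess risk equals

$$\underbrace{\mathbb E_S[\mathcal E(\hat\theta,S)-\hat{\mathcal E}(\hat\theta,S)]}_{(A)}+\underbrace{\mathbb E_S[\hat{\mathcal E}(\hat\theta,S)-\hat{\mathcal E}(\theta^*,S)]}_{(B)}+\underbrace{\mathbb E_S\hat{\mathcal E}(\theta^*,S)-\hat{\mathcal E}(\theta^*)}_{(C)}+\underbrace{\hat{\mathcal E}(\theta^*)-\mathcal E(\theta^*)}_{(D)} .$$

By Lemma 1, each of (A) and (D) is at most $3/(\lambda\sqrt n)$. The term (C) is at most $1$, and at most $3/(\lambda^2M)$ by Lemma 2(i).

For (B), put $g=\hat{\mathcal E}-\hat{\mathcal E}_T$. Since $\mathbb E_S\hat{\mathcal E}_T(\hat\theta,S)\le\mathbb E_S\hat{\mathcal E}_T(\theta^*,S)$,

$$(B)\le\Phi(D_1,\dots,D_T):=\mathbb E_S\Big[\sup_\theta g(\theta,S)-g(\theta^*,S)\Big].$$

Changing one dataset changes $\Phi$ by at most $2/T$. Thus $\Phi\le\mathbb E\Phi+\sqrt{2\log(1/\delta)/T}$ with probability at least $1-\delta$.

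To bound $\mathbb E\Phi$, fix $S$ and note that $g(\theta^*,S)$ has mean zero. The suprema in $\Phi$ and $R_{n,M,T}$ are of continuous functions of $(\psi_\theta(s_j))_j\in\mathbb R^{dM}$, so we may restrict them to a countable set of parameters that does not depend on the data. Apply Lemma 3 to $h_\theta(D)=\tilde L(\theta,S,D)$, with the Lipschitz constant from Lemma 2(ii), and average over $S$. This gives

$$\mathbb E\Phi\le\frac{2\sqrt3}{T}\cdot\frac{2\sqrt2}{\lambda\sqrt{nM}}\,R_{n,M,T}\le\frac{10\,R_{n,M,T}}{T\lambda\sqrt{nM}}.\qquad\square$$

**Recovering the Original Bound** The first term of (4) is smaller than that of (3) by a factor of order $M$, and the next two terms agree. For the last term,

$$\frac3{\lambda^2M}=\frac{3\lambda}{\sqrt M}\cdot\frac1{\sqrt M\lambda^3}.$$

So (3) follows for every fixed $\lambda$, and with absolute constants whenever $\lambda\le\sqrt M$. Example 3 shows that the constants in (3) cannot stay bounded as $\lambda\to\infty$.

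The condition on $M$ that Falk et al. derive from (3) corresponds to the prefactor $1/\sqrt{M\lambda^3}$ in place of $1/(\sqrt M\lambda^3)$. That version follows with absolute constants for all $\lambda>0$, since

$$\min\{1,3/(\lambda^2M)\}\le3(\lambda^2M)^{-3/4}\le3/\sqrt{M\lambda^3}.$$

**Number of Random Features** The last term of (4) is below the third as soon as $M\ge\sqrt n/\lambda$. The original requirement was $M\gtrsim n/\lambda+G_n^*\log n/\lambda^3$.

**Variants** The proof uses only $\mathbb E_S\hat{\mathcal E}_T(\hat\theta,S)\le\mathbb E_S\hat{\mathcal E}_T(\theta^*,S)$. Hence (4) also holds for a minimizer of $\mathbb E_S\hat{\mathcal E}_T(\theta,S)$, the objective obtained when features are redrawn at each training step. That minimizer does not depend on $S$, so (2) is then its risk on fresh features.

One can also run the proof with $S$ fixed. By (7) below, changing one $s_j$ changes $\hat{\mathcal E}(\theta^*,S)$ by at most $4/(\lambda M)$, so bounded differences applies to it as well. With probability at least $1-2\delta$ over data and features, $\mathcal E(\hat\theta,S)-\mathcal E(\theta^*)$ is therefore at most the right side of (4), with $R_{n,M,T}$ taken conditionally on $S$, plus $\sqrt{8\log(1/\delta)/(\lambda^2M)}$.

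## 5 CONCLUSION AND FUTURE WORK

When the kernel is changed inside the training error, the IKML bound reduces to the variance of an average, a resolvent identity and a replacement argument. The resulting dependence on $M$ in the last term cannot be improved in general (Example 3). We leave open the best dependence on small $\lambda$, and guarantees for the stochastic gradient iterates used in practice.

## A AUXILIARY RESULTS

We write $\|\cdot\|_F$ for the Frobenius (Hilbert–Schmidt) norm. If $\xi_1,\dots,\xi_m$ are i.i.d. in a separable Hilbert space and $\|\xi_i\|\le\beta$, then expanding the square gives

$$\mathbb E\Big\|\frac1m\sum_{i=1}^m\xi_i-\mathbb E\xi_1\Big\|^2\le\frac{\beta^2}m. \tag{5}$$

### A.1 SAMPLING THE POINTS

**Lemma 1.** *If $K$ is a continuous kernel with $K(x,x)=1$ for all $x$, then $|\mathcal E(K)-\hat{\mathcal E}(K)|\le3/(\lambda\sqrt n)$.*

*Proof.* Fix $\mu$ and let $\phi(x)=K(x,\cdot)$, a unit vector. Put $C=\mathbb E_\mu[\phi(x)\otimes\phi(x)]$ and $b=\mathbb E_\mu[y\phi(x)]$, and let $\hat C,\hat b$ be the corresponding averages over $D$.

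The KRR solution is $f=(\hat C+\lambda I)^{-1}\hat b$, so $\|f\|\le1/\lambda$. Comparing its objective value with that of the zero function also gives $\|f\|^2\le1/\lambda$. Now

$$\mathcal R_\mu(f)-\hat{\mathcal R}(f,D)=\langle f,(C-\hat C)f\rangle-2\langle f,b-\hat b\rangle+\Big(\mathbb E_\mu y^2-\frac1n\sum_iy_i^2\Big).$$

The last term has mean zero. The rest is at most $(\|C-\hat C\|_F+2\|b-\hat b\|)/\lambda$ in absolute value, which has mean at most $3/(\lambda\sqrt n)$ by (5). Average over $\mu$. $\square$

### A.2 CHANGING THE KERNEL

For given $S$ and $D$, let $Z_\theta(D)$ be the $n\times M$ matrix with entries $\langle\psi_\theta(s_j),x_i\rangle$.

**Lemma 2.** *For all $\theta,\theta'\in\Theta$,*

*(i)* $\ \mathbb E_S\hat{\mathcal E}(\theta,S)-\hat{\mathcal E}(\theta)\le\dfrac3{\lambda^2M}$,

*(ii)* $\ |\tilde L(\theta,S,D)-\tilde L(\theta',S,D)|\le\dfrac{2\sqrt2}{\lambda\sqrt{nM}}\,\|Z_\theta(D)-Z_{\theta'}(D)\|_F$ *for all $S$ and $D$.*

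*Proof.* Fix $D$. For positive semidefinite $A$ and $B=A+\Delta$, the matrices $P=(I+A)^{-1}$ and $Q=(I+B)^{-1}$ have operator norm at most $1$, and

$$Q-P=-P\Delta Q=-P\Delta P+P\Delta Q\Delta P .$$

So the function $F$ in (1) satisfies

$$F(B)-F(A)=2\langle Pu,(Q-P)u\rangle+\|(Q-P)u\|^2\le-2\langle Pu,P\Delta Pu\rangle+3\|\Delta\|_F^2, \tag{6}$$

$$|F(B)-F(A)|=|\langle(Q+P)u,(Q-P)u\rangle|\le2\|\Delta\|_F. \tag{7}$$

(i) Let $A$ and $B$ be the rescaled Gram matrices of $K_\theta$ and $K_{\theta S}$. Then $B$ is an average of $M$ i.i.d. matrices with mean $A$ and Frobenius norm at most $1/\lambda$. Thus $\mathbb E_S\Delta=0$, and $\mathbb E_S\|\Delta\|_F^2\le1/(\lambda^2M)$ by (5). Average (6) over $S$ and then over $D$.

(ii) Let $A$ and $B$ be the rescaled Gram matrices of $K_{\theta S}$ and $K_{\theta'S}$, and put $V=Z_\theta(D)-Z_{\theta'}(D)$. Since the cosine is $1$-Lipschitz, Cauchy–Schwarz gives

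$$\|\Delta\|_F^2\le\frac1{\lambda^2n^2M}\sum_j\sum_{i,k}(V_{ij}-V_{kj})^2\le\frac{2\|V\|_F^2}{\lambda^2nM}.$$

The last step uses $\sum_{i,k}(v_i-v_k)^2=2n\sum_iv_i^2-2(\sum_iv_i)^2$. Now apply (7). $\square$

### A.3 SAMPLING THE TASKS

**Lemma 3.** *Let $D,D_1,\dots,D_T$ be i.i.d. For $\theta$ in a countable set, let $h_\theta(D)\in[0,1]$ and $Z_\theta(D)\in\mathbb R^p$ satisfy $|h_\theta(D)-h_{\theta'}(D)|\le c\|Z_\theta(D)-Z_{\theta'}(D)\|$. Put $\bar h_\theta=\mathbb Eh_\theta(D)$. Then, with independent uniform sign vectors $\epsilon_t\in\{\pm1\}^p$,*

$$\mathbb E\sup_\theta\sum_{t=1}^T\big(\bar h_\theta-h_\theta(D_t)\big)\le2\sqrt3\,c\ \mathbb E\sup_\theta\sum_{t=1}^T\langle\epsilon_t,Z_\theta(D_t)\rangle .$$

*Proof.* Averaging over the signs first makes all integrands bounded below. By monotone convergence we may assume that the index set is finite.

For $X=\langle\epsilon,v\rangle$ we have $\mathbb EX^2=\|v\|^2$ and $\mathbb EX^4\le3\|v\|^4$. Hölder's inequality $\mathbb EX^2\le(\mathbb E|X|)^{2/3}(\mathbb EX^4)^{1/3}$ then gives Khintchine's inequality $\|v\|\le\sqrt3\,\mathbb E|X|$.

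Put $W_\theta=2\sqrt3\,c\langle\epsilon,Z_\theta(D)\rangle$ and fix real numbers $a_\theta$. For any two indices $\theta,\theta'$,

$$\begin{aligned}\mathbb E_\epsilon\max_\eta(a_\eta+W_\eta)&\ge\tfrac12(a_\theta+a_{\theta'})+\tfrac12\mathbb E_\epsilon|a_\theta-a_{\theta'}+W_\theta-W_{\theta'}|\\&\ge\tfrac12(a_\theta+a_{\theta'})+\tfrac12\mathbb E_\epsilon|W_\theta-W_{\theta'}|\\&\ge\tfrac12(a_\theta+a_{\theta'})+h_{\theta'}(D)-h_\theta(D).\end{aligned}$$

The three steps use, in order, the identity $\max(r,s)=\frac12(r+s)+\frac12|r-s|$, the symmetry of $W_\theta-W_{\theta'}$, and Khintchine's inequality with the Lipschitz hypothesis.

Now let $\theta=\theta(D)$ be the first maximizer of $a_\eta+\bar h_\eta-h_\eta(D)$, and let $\theta'$ be a copy of $\theta$ independent of $D$ and $\epsilon$. Then $\mathbb Ea_{\theta'}=\mathbb Ea_\theta$ and $\mathbb Eh_{\theta'}(D)=\mathbb E\bar h_\theta$. Taking expectations yields

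$$\mathbb E\max_\eta(a_\eta+W_\eta)\ge\mathbb E\max_\eta\big(a_\eta+\bar h_\eta-h_\eta(D)\big). \tag{8}$$

Apply (8) for $t=1,\dots,T$ in turn, conditionally on the other datasets and signs, with $a_\eta$ the current sum of the other $T-1$ terms. Each application replaces $\bar h_\eta-h_\eta(D_t)$ by $2\sqrt3\,c\langle\epsilon_t,Z_\eta(D_t)\rangle$ without decreasing the expected maximum. $\square$

## B SCOPE OF THE STATEMENT

All three examples use a single task, with $x$ uniform on $\{0,1\}$ and $y=x$. The latent distribution $\mathcal N$ is the standard Gaussian on $\mathbb R$. A kernel then matters only through $\kappa=K(0,1)$. If the inputs $0$ and $1$ occur in $D$ in proportions $p$ and $q$, solving the two equations for the residuals in (1) gives the training error

$$e(\kappa)=\frac{\lambda^2q\,[(\lambda+p)^2+pq\kappa^2]}{[(\lambda+p)(\lambda+q)-pq\kappa^2]^2}. \tag{9}$$

This is strictly increasing in $\kappa^2$ when $pq>0$, and $e(0)\le\lambda/4$. For $\kappa=1$ the predictor is constant on $\{0,1\}$, so its risk is at least $1/4$.

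Let $\psi_*(s)=\pi\mathbf 1\{s>0\}$. Its exact kernel has $\kappa=0$, so by Lemma 1 its transfer risk is at most $\lambda/4+3/(\lambda\sqrt n)$. For its sampled kernel, $\kappa$ is an average of $M$ independent signs.

**Example 1** (Fresh Features). Take $\lambda=1/2$ and $M=n$ odd. Let the family consist of $\psi_*$ and the maps $\frac\pi2\mathbf 1_U$ for all $M$-element sets $U\subset\mathbb R$. Only $U=\{s_1,\dots,s_M\}$ has sampled $\kappa=0$, so it is the unique MERM once some dataset contains both inputs. On fresh features it has $\kappa=1$ almost surely, and hence excess risk at least $1/8-6/\sqrt n$. But $R_{n,M,T}\le\pi M\sqrt{nT}$, so (3) tends to zero as $T\to\infty$ and then $n\to\infty$. Thus (3) fails if the MERM is evaluated on fresh features.

**Example 2** (No Averaging). Take $\lambda=1/2$, $M=n$ and the family $\{\psi_*\}$, so that $R_{n,M,T}=0$. With probability $2^{-M}$ the sampled kernel has $\kappa=1$, and then $\mathcal E(\hat\theta,S)-\mathcal E(\theta^*)\ge1/8-6/\sqrt n$. For $\delta=2^{-M-1}$, the expression (3) still tends to zero as $T\to\infty$ and then $n\to\infty$. A bound for a single draw of $S$ therefore needs an extra confidence term, such as the one in Sec. 4.

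**Example 3** (Sharpness in $M$). Take $\lambda\ge1$, $n\ge2$ and the family $\{\psi_*\}$. By (9), $e(\kappa)-e(0)\ge\lambda^2pq^2\kappa^2/(\lambda+\frac12)^4$. Since $\mathbb E\kappa^2=1/M$ and $\mathbb E[pq^2]=(1-1/n)/8\ge1/16$, Lemma 1 gives

$$\mathcal E_M(\hat\theta)-\mathcal E(\theta^*)\ge\frac1{81\lambda^2M}-\frac6{\lambda\sqrt n}.$$

So the last term of (4) is sharp up to a constant for $\lambda\ge1$. Moreover, with $M$ fixed, $n=\lceil\lambda^4\rceil$ and $T\to\infty$, the excess risk is of order $\lambda^{-2}$ for large $\lambda$, while the expressions inside (3) are of order $\lambda^{-3}$. The constants in (3) must therefore grow with $\lambda$.
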